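# Indexing normalized triggering networks for semantics-aware influence maximization in time polynomial in the audience size and log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantics-aware influence maximization (*SIM*) gives every user a value and asks for $k$ seeds that maximize the expected value of the activated users. The values change with each campaign while the network stays fixed. We show that, after preprocessing, the cost of a campaign need depend only polylogarithmically on the size of the network. The result holds for *normalized* triggering models, in which each triggering set has expected size at most one. These include the linear threshold (*LT*) and weighted cascade models on arbitrary directed graphs. For a network with $n$ nodes and $m$ edges, and an audience bound $s$ fixed in advance, we build an index in expected time $\tilde O(m+ns^2\varepsilon^{-2})$. A query specifies a budget and any nonnegative values on at most $s$ users, chosen independently of the random bits of the index. With high probability the index returns a $(1-1/e-\varepsilon)$-approximation, with seeds allowed anywhere in the network. The expected query time is $\tilde O(s^3\varepsilon^{-6})$ under LT and $\tilde O(s^5\varepsilon^{-8})$ under every normalized model. Under the randomized Strong Exponential Time Hypothesis, normalization is a sharp boundary. If expected triggering set sizes may reach $1+\beta$ for a constant $\beta>0$, then any constant approximation needs query time $n^{1-o(1)}$ after polynomial preprocessing, even for $k=1$ and $s=n^{o(1)}$.

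**Keywords:** Influence maximization; User semantics; Triggering model; Indexing; Sublinear time

## 1. Introduction

Influence maximization (*IM*) selects a few users from whom a cascade spreads as widely as possible [10]. A campaign is rarely interested in everyone. Its audience is determined by tags, interests or locations. Chen, Qu, Ying, Li and Shen [5] unify such settings as the *SIM* problem, in which a function $\mathcal M$ assigns a value to each user. They seek one method that serves all semantics at the least possible cost.

Their framework samples reverse reachable (*RR*) sets with roots drawn in proportion to $\mathcal M$. Their Theorem 3 states a running time proportional to $C(m+n)/n$, where $C=\sum_v\mathcal M(v)$. On a sparse network, this would make the cost of a campaign depend essentially on its audience alone.

The number of samples does scale with the audience, but the cost of a sample does not, so that bound fails in the worst case. For example, let two long deterministic paths lead from one source to the only two valuable users. Every RR set has about $n/2$ nodes, and the source is the only seed that achieves more than half of the optimum.

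We ask whether preprocessing can deliver a cost governed by the audience, without knowing the semantics. There are three obstacles.

- **Distant seeds.** Good seeds can be arbitrarily far from the audience, and a query has no time to read even one RR set.
- **Too many semantics.** There are exponentially many audiences, so their answers cannot be stored.
- **Interaction between seeds.** A chosen seed can make one node of a long RR set much better than the nodes around it. Cycles and branching make this effect depend on the whole history of the reverse search.

We overcome these obstacles for normalized triggering models, a class containing both diffusion settings in the experiments of [5]. Our contributions are as follows.

- We give an index for all queries with $k\le k_0$ and $OPT_k\ge kC/\kappa$, where $k_0$ and $\kappa$ are fixed in advance. Its expected size and construction time are $\tilde O(m+nk_0\kappa\varepsilon^{-2})$. Each such query, if independent of the index's random bits, receives a $(1-1/e-\varepsilon)$-approximation with high probability. The expected query time is $\tilde O(\kappa^3\varepsilon^{-6})$ under LT and $\tilde O(\kappa^5\varepsilon^{-8})$ under any normalized model (Theorem 2). Taking $\kappa=k_0=s$ covers all audiences of at most $s$ users.
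- We show that a single PageRank vector, computed without the semantics, exposes near-greedy choices for every such query. The nodes are grouped into levels by this vector, and only a few nodes per level of a sampled RR set need to be inspected (Lemma 8).
- We show that, under the randomized Strong Exponential Time Hypothesis (*SETH*), no comparable index exists once incoming probabilities may sum to $1+\beta$ (Theorem 1).

Section 2 discusses earlier work. Section 3 defines the problem and proves the lower bound. Section 4 develops the index, and Section 5 concludes. The paper is theoretical and reports no experiments.

## 2. Related work

Kempe, Kleinberg and Tardos [10] introduced the triggering model and applied the greedy guarantee of [14] to IM. Reverse influence sampling [3,18] reduced the running time to $\tilde O(k(m+n)\varepsilon^{-2})$. Recently, Seddighin [15] and Zhang [20] removed the factor $k$. Zhang's bound for independent cascades is $O((m+n)\varepsilon^{-3}\log(2n/\delta))$. These algorithms solve each instance from scratch, and their bounds are at least linear in the size of the network.

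A second line of work treats targeted IM as query processing. Li, Zhang and Tan [12] use weighted RR sampling and build indexes by keyword. Wang et al. [19] precompute information at pivot locations for distance-based values. Lee and Chung [11] study queries that name the target users. Chen et al. [5] place weighted RR sampling in a general family of strategies. Topic-aware preprocessing [4] concerns a different query, which changes the edge probabilities. We know of no published index that combines arbitrary user values, the ratio $1-1/e-\varepsilon$, and a query time polylogarithmic in $n$ for small audiences.

Several of our tools are standard. Storing sampled live-edge graphs is common in IM; see [6]. Our levels use Katz centrality [9], which here is a rescaled PageRank vector, computed by the solvers of [7,8]. Lemmas 3 and 6 use the classical last-exit decomposition of a random walk [17]. The recursion in Lemma 2 is a variant of Kolmogorov's survival estimate for critical branching processes [13]. We also use heavy-path decomposition [16] and range trees [2]. The lower bound is a short reduction from a theorem of Abboud, Rubinstein and Williams [1]. The new ingredient is the candidate rule of Section 4.5 and its analysis.

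## 3. Preliminaries

### 3.1. Problem definition

Let $G=(V,E)$ be a directed graph without self-loops, with $n\ge2$ nodes and $m$ edges. In a *triggering model*, each node $v$ independently draws a set $T_v$ of in-neighbors. The seeds are active, and any other node $v$ becomes active once a member of $T_v$ is active. Write $p(v,u)=\Pr[u\in T_v]$.

**Definition 1 (Normalized model).** A triggering model is *normalized* if $\mathbb E|T_v|=\sum_u p(v,u)\le1$ for every $v$.

The LT model is the case in which $|T_v|\le1$ always holds [10]. In the independent cascade (*IC*) model, in-neighbors enter $T_v$ independently. The weighted cascade model is the normalized IC model with $p(v,u)=1/\mathrm{indeg}(v)$.

A semantics function $\mathcal M:V\to\mathbb R_{\ge0}$ has total value $C>0$. Its support is the *audience*. Let $I(S)$ be the total value of the nodes activated by $S$, and let $OPT_k=\max_{|S|\le k}\mathbb E[I(S)]$.

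We assume unit-cost arithmetic and that the numbers $p(v,u)$ are given. We also assume that, after nearly linear setup, a set $T_v$ of a normalized model can be drawn in polylogarithmic expected time. Binary search on prefix sums or prefix products achieves this for LT and normalized IC. The notation $\tilde O$ hides factors polylogarithmic in $n/(\varepsilon\delta)$, where $\delta$ is the failure probability.

**Problem Statement.** Given the model and integers $1\le k_0\le\kappa\le n$, build an index. A query consists of a budget $k\le k_0$ and a sampler, running in $\tilde O(1)$ time, for the distribution $\mu=\mathcal M/C$. The query is *admissible* if
$$OPT_k\ge kC/\kappa. \tag{1}$$
For an admissible query, return $S\subseteq V$ with $|S|\le k$ and $\mathbb E[I(S)]\ge(1-1/e-\varepsilon)OPT_k$.

If the audience has at most $\kappa$ users, then seeding its $k$ most valuable members shows that (1) holds. Large audiences can also be admissible. For example, if $k$ seeds can reach a constant share of $C$, then $\kappa=O(k)$ suffices.

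Without normalization, the problem is hard.

**Theorem 1.** *Assume SETH for randomized algorithms, and fix $\alpha,\beta,c\in(0,1)$. Consider IC networks with $\sum_u p(v,u)\le1+\beta$ for all $v$. No index built in polynomial time answers SIM queries on these networks in time $O(n^{1-c})$, with ratio $\alpha$ and success probability $2/3$. This holds even for $k=1$, audiences of size $n^{o(1)}$, and acyclic networks of in-degree at most two.*

**Proof.** We use [1, Corollary 1.4], which states the following under SETH. For no $c'>0$ can one preprocess $z_1,\dots,z_N\in\{0,1\}^d$ in polynomial time and then, given $y\in\{0,1\}^d$, distinguish in time $O(N^{1-c'})$ between
$$\max_i\langle z_i,y\rangle\ge\ell\qquad\text{and}\qquad\max_i\langle z_i,y\rangle\le\ell/2^{(\log N)^{1-o(1)}}.$$
Here $d=N^{o(1)}$, and the threshold $\ell\ge1$ is the same for all queries. By repeating each coordinate a constant number of times, we may assume $\alpha\beta\ell>1$.

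Create nodes $w_1,\dots,w_N$ with empty triggering sets. For each coordinate $a$, create nodes $v_{a,1},\dots,v_{a,N}$. The triggering set of $v_{a,i}$ always contains $v_{a,i+1}$ when $i<N$. If $z_i(a)=1$, it also contains $w_i$ with probability $\beta$. Thus $n=N^{1+o(1)}$.

For a query $y$, set $\mathcal M(v_{a,1})=y(a)$ and give all other nodes value zero. Node $w_i$ has influence $\beta\langle z_i,y\rangle$, and every other node has influence at most 1. In the first case, an $\alpha$-approximate seed must therefore be some $w_i$ with $\langle z_i,y\rangle\ge\alpha\ell$. This can be checked in time $O(d)$, and for large $N$ it is impossible in the second case. □

### 3.2. Reverse reachable sets and PageRank

Given $T=(T_v)_{v\in V}$, draw a *live arc* $v\to u$ for each $u\in T_v$. From now on, all paths point in this direction, against the flow of influence. The RR set $R(t)$ consists of the nodes reachable from $t$. Write $R=R(t)$ when $t\sim\mu$ is independent of $T$. Since $S$ activates $t$ exactly when it meets $R(t)$,
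$$\mathbb E[I(S)]=C\,\sigma(S),\qquad\text{where }\sigma(S)=\Pr[R\cap S\ne\emptyset]. \tag{2}$$
The event $v\in R(t)$ is independent of $T_v$.

For a walk $W$, let $|W|$ be its number of arcs and $p(W)$ the product of $p$ over those arcs. A walk of length zero has $p(W)=1$. A *path* is a walk with no repeated node.

**Lemma 1 ([7,8]).** *Let $Q$ be a stochastic matrix of order $n$ with $m$ nonzero entries, let $b$ be a probability row vector, and let $a,\zeta\in(0,1)$. With high probability, the personalized PageRank vector $a\,b\sum_{j\ge0}(1-a)^jQ^j$ can be computed with entrywise error at most $\zeta$ in time $(m+n)\log^{O(1)}(n/(a\zeta))$.*

Entrywise medians of $O(\log(2/\delta))$ runs reduce the failure probability to $\delta/2$.

## 4. The level index framework

### 4.1. Overview

Fix $\varepsilon,\delta\in(0,1/2]$ and put $\xi=\varepsilon/12$. The index stores a partition of $V$ into *levels* and a collection of independent pairs $(T,T')$ of live graphs. The graph $T$ represents each RR set by a few paths, called *runs*. The graph $T'$ records where a reverse search might have gone instead.

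A query runs the greedy algorithm on a short list of candidates. Within each run and level, the candidates are the first node and the nodes that follow *exits*. Roughly, an exit is a node from which the alternative search reaches a current seed, dies or branches before returning to that level of the run.

**Example.** Take a long sequence of layers with two nodes each. Every node picks a uniformly random node of the next layer, and many audience members each pick a node of the first layer. Every layer node covers half of the RR sets. Now seed one node in a deep layer. Its sibling has marginal gain $1/2$, while all other layer nodes have marginal gain $1/4$. An uncovered RR set passes through the sibling. With probability $1/2$, the preceding node points to the seed in $T'$ and is therefore an exit. This is how the sibling is found.

Table 1 collects the notation used below.

**Table 1.** Main notation.

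| Notation | Meaning |
|---|---|
| $D$ | Bound on the expected branching in an RR set |
| $L$ | Number of levels |
| $K$ | Largest number of exits that a test accepts |
| $f(x)$ | Marginal gain $\sigma(S\cup\{x\})-\sigma(S)$ |
| $h(x)$ | Probability that a live path from the root to $x$ avoids $S$ |

### 4.2. Reducing the branching

Call $v$ *unary* if $|T_v|=1$ and *branching* if $|T_v|\ge2$. Put $\beta_v=\mathbb E\big[|T_v|\,\mathbf 1\{|T_v|\ge2\}\big]$.

**Definition 2 (Load).** A model has *load at most $D$* if $1+\sum_v\Pr[v\in R(t)]\,\beta_v\le D$ for every $t$.

The LT model has load 1. Any normalized model can be given a small load at little cost.

**Lemma 2.** *Let $\eta\in(0,1)$. In a normalized model, independently replace each triggering set of size at least two by $\emptyset$ with probability $\eta$. The resulting model has load at most $1/\eta$. For every $\mu$ and $S$, the value $\sigma(S)$ does not increase, and it decreases by at most $2\eta\ln n$.*

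**Proof.** Mark the new model by tildes. We always have $|\tilde R(t)|\le1+\sum_{v\in\tilde R(t)}|\tilde T_v|$. Taking expectations gives
$$\sum_v\Pr[v\in\tilde R(t)]\,(1-\mathbb E|\tilde T_v|)\le1.$$
Since $1-\mathbb E|\tilde T_v|\ge\eta\beta_v$ and $\tilde\beta_v=(1-\eta)\beta_v$, the load is at most $1+(1-\eta)/\eta=1/\eta$.

Deleting arcs cannot increase $\sigma$. To bound the decrease, consider the breadth-first search tree of $R(t)$ in the original model. Let $Z$ be the largest number of branching proper ancestors of a node in this tree. A given tree path from $t$ is destroyed with probability at most $\eta Z$. Hence it suffices to prove $\mathbb EZ\le2\ln n$.

Embed the tree in a branching process in which a particle of type $v$ has children distributed as $T_v$. Repeated discoveries of a node, and all their descendants, use fresh draws. Let $a_d$ be the maximum, over starting types, of the probability that some particle has at least $d$ branching proper ancestors. Thus $a_0=1$.

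Fix $d\ge1$ and put $a=a_{d-1}$. Let $a_{d,j}$ be the same maximum restricted to particles of depth at most $j$, so that $a_{d,0}=0$. For $i\ge2$ we have $1-(1-a)^i\le i(a-a^2/2)$. Conditioning on the first draw gives
$$a_{d,j+1}\le\max_v\big\{\Pr[|T_v|=1]\,a_{d,j}+\beta_v(a-a^2/2)\big\}.$$
Normalization says that $\Pr[|T_v|=1]+\beta_v\le1$. Induction on $j$ now yields $a_d\le a-a^2/2\le a/(1+a/2)$. Hence $a_d\le2/(d+2)$, and
$$\mathbb EZ\le\sum_{d=1}^{n-1}\frac2{d+2}\le2\ln n.\qquad\square$$

Under LT, the *working model* is the given one and $D=1$. Otherwise it is the model of Lemma 2 with
$$\eta=\frac{\xi}{2\kappa\ln n},\qquad D=1/\eta.$$
From now on, $T$, $R$ and $\sigma$ refer to the working model. We keep $p$ for the original probabilities, so a path $P$ is live with probability at most $p(P)$.

### 4.3. Levels

Let $\rho=1-\xi/n$ and define
$$r(u)=\sum_{W\text{ ending at }u}\rho^{|W|}p(W),$$
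where the walk $W$ may start anywhere. Normalization gives $1\le r(u)\le n^2/\xi$.

Send the missing mass of each row of $p$ to an additional absorbing node. On $V$, the vector $\xi r/n^2$ is then a personalized PageRank vector, with restart probability $\xi/n$ and restarts uniform on $V$. By Lemma 1, we can compute $\tilde r$ with $|\tilde r(u)-r(u)|\le\xi$ in time $\tilde O(m+n)$. We clip its entries to $[1,n^2/\xi]$ and condition on the success of this computation.

**Definition 3 (Level).** The *level* of $u$ is $\lfloor\xi^{-1}\ln\tilde r(u)\rfloor$.

There are $L=\tilde O(1/\varepsilon)$ levels. For $B\subseteq V$, let $\mathcal P(B,u)$ be the set of paths ending at $u$ whose first node, and no other node, lies in $B$. If $u\in B$, this set contains only the path of length zero.

**Lemma 3.** *If every node of $B$ has the same level as $u$, then $\sum_{P\in\mathcal P(B,u)}p(P)\le1+5\xi$.*

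**Proof.** Let $x_P$ be the first node of $P$. Appending $P$ to a walk that ends at $x_P$ produces a walk that ends at $u$. The two parts can be recovered by splitting at the last visit to $B$. Therefore
$$r(u)\ge\sum_P r(x_P)\,\rho^{|P|}p(P).$$
Here $\rho^{|P|}\ge1-\xi$ and $r(u)/r(x_P)\le e^{\xi}(1+\xi)/(1-\xi)$. The required sum is thus at most $e^\xi(1+\xi)/(1-\xi)^2$, which is at most $1+5\xi$ for $\xi\le1/24$. □

Thus a node cannot collect much more than one node's worth of probability from its own level, whatever the semantics.

### 4.4. Runs and exits

The *chain* from $x$ in a live graph follows the unique arc of each unary node. It stops at a non-unary node, or just before it would repeat a node.

Consider the graph formed by the arcs out of unary nodes. Each of its components is either a tree directed toward a non-unary root, or a cycle with trees attached. For the sample $T$, delete one arc from each such cycle and take the heavy-path decomposition [16] of the resulting forest. This partitions $V$ into live paths, called *tracks*, such that every directed forest path meets $O(\log n)$ tracks. Every node of a track except possibly the last is unary. We store the tracks consecutively in an array.

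To explore $R(t)$, start a queue with $t$. When a node leaves the queue, mark it. If it is the first mark made on its track, add all members of $T_z$ to the queue, where $z$ is the last node of that track.

At the end, $R(t)$ is the union of the track suffixes that begin at marked nodes. Cut these suffixes just before each mark. The resulting paths are the *runs* of $R(t)$.

For a path $P$, let $P^\circ$ be the set of its nodes other than the last.

**Definition 4 (Isolated path).** A path $P\subseteq R(t)$ is *isolated* if the following hold:

1. For each $y\in P^\circ$, the set $T_y$ consists of the successor of $y$ on $P$.
2. Each node of $P$ after the first differs from $t$ and receives exactly one live arc from $R(t)$.

**Lemma 4.** *Every subpath of a run is isolated. The expected number of runs, and the expected time to find them, are $\tilde O(D)$. Afterwards, membership in $R(t)$ can be tested in time $O(\log n)$.*

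**Proof.** A live arc out of $R(t)$ either joins consecutive nodes of a track or ends at a marked node. The root is also marked, and only the first node of a run is marked. This proves the first claim.

The queue entries split into sequences that follow chains. One sequence starts at $t$, and one starts at each member of $T_v$ for each branching $v\in R(t)$. The expected number of sequences is at most $D$. A chain consists of at most two forest paths, and all entries of a sequence but the last lie on distinct tracks. Hence each sequence has $O(\log n)$ entries. For membership tests, keep the earliest marked position of each visited track in a search tree. □

Now let $T'$ be an independent copy of $T$.

**Definition 5 (Exit).** Let $S\subseteq V$ and $X\subseteq V\setminus S$. A node $x\in X$ is an *exit of $X$* if its chain in $T'$ reaches a node of $S$, or a node that is non-unary in $T'$, without meeting another node of $X$. The node reached may be $x$ itself.

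An exit of $X$ is also an exit of every subset of $X$ that contains it.

**Lemma 5.** *A pair $(T,T')$ can be sampled and preprocessed in expected time and space $\tilde O(n)$ to support the following operation. Let $X$ consist of the nodes of one level in a subpath of a track, let $S$ be disjoint from $X$, and let $K\ge1$. In time $\tilde O((|S|+1)K)$, we can list the exits of $X$ if there are at most $K$, and otherwise report that there are more.*

**Proof.** Form an order $\pi$ of $V$ from the arcs out of the unary nodes of $T'$. First list all tree components, each in preorder from its root. Then list the cyclic components. For a cycle $c_1,\dots,c_j$ with arcs $c_{i+1}\to c_i$, list $c_1$ and its attached trees in preorder, then $c_2$ and its attached trees, and so on.

For $w\in S$, the nodes whose chains reach $w$ form a tree rooted at $w$. If $w$ is not on a cycle, the preorder of this tree is an interval of $\pi$. Otherwise it is the block of $w$'s component, rotated to begin at $w$. In that case, the subtree of a cycle node extends to the end of the rotated block. All other subtrees are intervals of $\pi$ whose endpoints we store.

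The exits are exactly the nodes of $X$ that have no proper ancestor in $X$, either in one of these $|S|$ trees or in the forest of tree components. Each of these $|S|+1$ structures can be scanned by finding the next node of $X$ in preorder, reporting it, and skipping its subtree.

When $V$ is sorted by level and then by position in the track array, $X$ is an interval. Finding its next node in $\pi$ is therefore a two-dimensional range successor query. A range tree [2] of size $O(n\log n)$ answers it in time $O(\log^2n)$. We stop once $K+1$ distinct exits have appeared, so each scan makes $O(K)$ queries. □

### 4.5. Candidate generation

Set
$$\tau=\frac{\xi}{4\kappa},\qquad\Lambda=\lceil\log_2(n+1)\rceil,\qquad K=\Big\lceil\frac{D\Lambda}{\xi\tau}\Big\rceil=\tilde O(D\kappa\varepsilon^{-2}).$$

**Algorithm 1** Candidates$(S,T,T')$.

1. Draw $t\sim\mu$ and find the runs of $R(t)$ in $T$. If $R(t)$ meets $S$, stop.
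2. For each run and each level occurring in it, let $x_1,\dots,x_J$ be the nodes of that level in run order. Write $X_i=\{x_1,\dots,x_i\}$, and do the following.
   - Output $x_1$.
   - Set $lo=0$ and $hi=J+1$.
   - While $hi-lo>1$, put $i=\lfloor(lo+hi)/2\rfloor$. If $X_i$ has at most $K$ exits, set $lo=i$. Otherwise set $hi=i$.
   - For each exit $x_a$ of $X_{lo}$ with $a<J$, output $x_{a+1}$.

The sequence $x_1,\dots,x_J$ is located by binary search in the sorted order of Lemma 5 and is never listed. The number of exits need not be monotone in $i$, and our analysis does not assume that it is.

Throughout this subsection, $\mu$ and $S$ are fixed. Define
$$f(x)=\Pr[x\in R,\ R\cap S=\emptyset],\qquad h(x)=\Pr[\text{some live path from }t\text{ to }x\text{ avoids }S].$$
Thus $f(x)$ is the marginal gain of $x$. Call $x$ *light* if $h(x)<\tau$. We first show that a set without light nodes has few exits, however large the set is.

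**Lemma 6.** *If a fixed set $X\subseteq V\setminus S$ has no light node, then its expected number of exits is at most $D/\tau$.*

**Proof.** Let $q(v,u)=\Pr[T_v=\{u\}]$, and extend $q$ multiplicatively to paths. Consider a Markov walk that stops on reaching $S$. At $v\notin S$, it moves to $u$ with probability $q(v,u)$ and stops with the remaining probability $\Pr[|T_v|\ne1]$. Start the walk from the measure
$$\nu(z)=\mu(z)+\sum_v\Pr[v\in R]\,\Pr[z\in T_v,\ |T_v|\ge2].$$
The total mass of $\nu$ is at most $D$. Let $g(x)$ be the expected number of visits to $x$, weighted by $\nu$.

We claim that $h(x)\le g(x)$. Take a live path from $t$ to $x$ that avoids $S$. Let $v$ be its last branching node strictly before $x$, let $Q$ be the part after $v$, and let $z$ be the first node of $Q$. Three events then occur:

- $v$ is reachable from $t$ without using $T_v$ or the triggering sets of $Q$;
- $z\in T_v$ and $|T_v|\ge2$;
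- each node of $Q^\circ$ is unary and points to its successor.

For fixed $v$ and $Q$, these events are independent. Their joint probability is at most $\Pr[v\in R]\Pr[z\in T_v,|T_v|\ge2]\,q(Q)$. If there is no such $v$, take $Q$ to be the whole path, which contributes $\mu(z)q(Q)$. Summing over $v$ and over paths $Q$ that avoid $S$ proves the claim.

Let $e(x)$ be the probability that the walk from $x$ stops without visiting $X$ again. If $x$ is an exit, cut its chain at the first node that is in $S$ or is non-unary. This is a path, and it has the same probability as the corresponding stopped trajectory of the walk. Hence $\Pr[x\text{ is an exit}]\le e(x)$.

A walk that stops has at most one last visit to $X$, so $\sum_{x\in X}g(x)e(x)\le D$. (If $g(x)=\infty$, then $e(x)=0$ and the term is zero.) Since $g\ge h\ge\tau$ on $X$, the lemma follows. □

The next lemma handles the interaction with $S$. We redraw the triggering sets along an isolated path. If the new RR set still avoids $S$, we charge the outcome to the first node of the path. Otherwise the new sample reveals an exit.

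**Lemma 7.** *Fix a path $P$ with first node $x$. Let $T^P$ agree with $T$ on $R\setminus P^\circ$ and with $T'$ on all other nodes.*

*(a) $\Pr[P\text{ is isolated},\ R\cap S=\emptyset]\le p(P)h(x)$.*

*(b) $\Pr[P\text{ is isolated},\ t\text{ does not reach }S\text{ in }T^P]\le p(P)f(x)$.*

*(c) Suppose that $P$ is isolated, $R\cap S=\emptyset$, and $t$ reaches $S$ in $T^P$. Then the chain from $x$ in $T'$ reaches $S$ or a non-unary node without visiting $R\setminus P^\circ$.*

**Proof.** A live path from $t$ can enter an isolated path only at its first node. So if $P$ is isolated, some live path from $t$ to $x$ uses no triggering set of $P^\circ$. If also $R\cap S=\emptyset$, that path avoids $S$. The existence of such a path has probability at most $h(x)$ and is independent of $T|_{P^\circ}$. This proves (a).

For (b), let $U$ agree with $T'$ on $P^\circ$ and with $T$ elsewhere. Condition on $t$, $R$ and $T|_R$. These determine whether $P$ is isolated, and they reveal nothing about $T$ outside $R$. When $P$ is isolated, $T^P$ and $U$ agree on $R$. Outside $R$, each consists of fresh independent draws. They therefore have the same conditional law, and we may replace $T^P$ by $U$ in (b).

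If $P$ is isolated, then $P$ is live in $T$, and by the first paragraph $t$ reaches $x$ in $U$. The pair $(t,U)$ has the law of $(t,T)$ and is independent of $T|_{P^\circ}$. Thus the probability in (b) is at most
$$\Pr[P\text{ is live in }T]\cdot\Pr[t\text{ reaches }x\text{ but not }S\text{ in }U]\le p(P)f(x).$$

For (c), take a path $W$ from $t$ to $S$ in $T^P$. It ends outside $R$. Suppose it visits $R\setminus P^\circ$, and consider the last such visit. The next arc is an arc of $T$, so it ends in $R$, and hence in $P^\circ$. By isolation, it ends at $x$. If instead $W$ never visits $R\setminus P^\circ$, then $t\in P^\circ$, so $t=x$.

In both cases, the part of $W$ from $x$ onward avoids $R\setminus P^\circ$ and so uses only arcs of $T'$. The chain from $x$ follows it until reaching $S$ or a non-unary node. □

We can now prove the main property of the candidates.

**Lemma 8.** *Let $|O|\le k$, and suppose that*
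$$\Delta:=\Pr[R\cap O\ne\emptyset,\ R\cap S=\emptyset]\ge\frac k{4\kappa}.$$
*With probability at least $\xi\Delta$ over $(t,T,T')$, Algorithm 1 outputs a node $y$ with $f(y)\ge\lambda$, where $\lambda=(1-9\xi)\Delta/k$.*

**Proof.** Call a node $x$ *good* if $f(x)\ge\lambda$ and *bad* otherwise. Let $\mathcal E$ be the event defining $\Delta$. On $\mathcal E$, let $u$ be the first node of $R\cap O$ in a fixed order of $V$. Consider the iteration of Algorithm 1 for the run and level of $u$, and write $u=x_j$. We bound three subevents of $\mathcal E$.

*Event $\mathcal E_1$: the set $X_j$ contains a light node.* Let $x$ be the last such node, and let $P$ be the part of the run from $x$ to $u$. Then $P$ is isolated. It belongs to $\mathcal P(B,u)$, where $B$ is the fixed set of light nodes in the level of $u$. Sum Lemma 7(a) over all $u\in O$ and all these paths. Lemma 3 gives
$$\Pr[\mathcal E_1]\le k(1+5\xi)\tau\le2\xi\Delta.$$

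*Event $\mathcal E_2$: the set $X_j$ has no light node, but the search ends with $lo<j$.* Condition on $(t,T)$, which fixes the sets $X_i$. Let $i^*\ge j$ be the largest index such that $X_{i^*}$ has no light node. Consider an ideal binary search whose test accepts exactly the indices $i\le i^*$. It tests at most $\Lambda$ indices, all determined by $(t,T)$.

By Lemma 6 and Markov's inequality, the real test rejects any given $i\le i^*$ with probability at most $D/(\tau K)\le\xi/\Lambda$. So with probability at least $1-\xi$, it accepts every index that the ideal search tests and accepts. In that case, the real search either agrees with the ideal one, or first departs from it by accepting an index above $i^*$. As $lo$ never decreases, it ends with $lo\ge i^*\ge j$. Hence
$$\Pr[\mathcal E_2]\le\xi\Delta.$$

*Event $\mathcal E_3$: the set $X_j$ contains a bad node, and there is no $a<j$ such that $x_a$ is an exit of $X_J$ and $x_{a+1}$ is good.* Let $x_i$ be the last bad node of $X_j$, and let $P$ be the part of the run from $x_i$ to $u$. Then $P$ is isolated. It belongs to $\mathcal P(B',u)$, where $B'$ is the fixed set of bad nodes in the level of $u$.

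Suppose that $t$ reaches $S$ in $T^P$. Take the portion of the chain given by Lemma 7(c), and let $x_a$ be its last node in $X_J$. Then $x_a$ is an exit of $X_J$. That portion avoids $R\setminus P^\circ$, so $x_a\in P^\circ$ and $i\le a<j$. By the choice of $i$, the node $x_{a+1}$ is good. This contradicts $\mathcal E_3$.

Thus on $\mathcal E_3$, the root does not reach $S$ in $T^P$. Summing Lemma 7(b) over $u\in O$ and $P\in\mathcal P(B',u)$, and applying Lemma 3, gives
$$\Pr[\mathcal E_3]\le k(1+5\xi)\lambda\le(1-4\xi)\Delta.$$

With probability at least $\xi\Delta$, therefore, $\mathcal E$ occurs and none of the three subevents does. If $X_j$ has no bad node, the output $x_1$ is good. Otherwise some exit $x_a$ of $X_J$, with $a<j\le lo$, is followed by a good node $x_{a+1}$. Since $x_a$ is also an exit of $X_{lo}$, the algorithm outputs $x_{a+1}$. □

### 4.6. Node selection

For a budget $k$, put
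$$\theta_1=\Big\lceil\frac{4\kappa}{\xi k}\ln\frac{4k}\delta\Big\rceil,\qquad\theta_2=\Big\lceil\frac{24\kappa}{\xi^2}\ln\frac{8nk}\delta\Big\rceil.$$
The index consists of the levels and
$$\max_{k\le k_0}k(\theta_1+\theta_2)=\tilde O(k_0\kappa\varepsilon^{-2})$$
independent pairs $(T,T')$, preprocessed as in Section 4.4. Nothing in it depends on $\mathcal M$. Within one query, each pair is used at most once.

**Algorithm 2** Query$(\mu,k)$.

1. Set $S=\emptyset$.
2. Repeat $k$ times:
   - Run Algorithm 1 on $\theta_1$ unused pairs, and let $Y$ be the set of all outputs.
   - Take $\theta_2$ further unused pairs. For each, draw a root from $\mu$ and find the runs of its RR set in $T$.
   - For $y\in Y$, let $\hat f(y)$ be the fraction of these $\theta_2$ sets that contain $y$ and avoid $S$.
   - If $Y\ne\emptyset$, add a node of $Y$ with the largest $\hat f$ to $S$.
3. Return $S$.

**Theorem 2.** *Consider a normalized triggering model with the access described in Section 3.1. Let $1\le k_0\le\kappa\le n$ and $\varepsilon,\delta\in(0,1/2]$. The index is built in expected time and space $\tilde O(m+nk_0\kappa\varepsilon^{-2})$.*

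*For each query with $k\le k_0$ and $OPT_k\ge kC/\kappa$, chosen independently of the random bits of the index, Algorithm 2 returns a set $S$ of at most $k$ nodes such that*
$$\mathbb E[I(S)]\ge(1-1/e-\varepsilon)\,OPT_k$$
*with probability at least $1-\delta$. Its expected running time is $\tilde O(\kappa^3\varepsilon^{-6})$ under LT and $\tilde O(\kappa^5\varepsilon^{-8})$ under every normalized model. The success probability and expected running time are taken over both the index and the query algorithm.*

**Proof.** The construction bound follows from Lemmas 1 and 5.

*Approximation.* Let $O$ be optimal for the working model, and put $\sigma^*=\sigma(O)$. Lemma 2 and (1) give
$$\sigma^*\ge OPT_k/C-\xi/\kappa\ge(1-\xi)OPT_k/C. \tag{3}$$

Consider a round that starts with $\sigma(S)<(1-1/e)\sigma^*$, and condition on the earlier rounds. The pairs used in this round are independent of $S$. Moreover,
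$$\Delta\ge\sigma^*-\sigma(S)>\sigma^*/e\ge k/(4\kappa).$$
By Lemma 8, the set $Y$ contains a node $y$ with $f(y)\ge\lambda$, except with probability $e^{-\xi\Delta\theta_1}\le\delta/(4k)$. Note that $\lambda\ge1/(8\kappa)$.

The Chernoff bound and a union bound show that
$$|\hat f(x)-f(x)|\le\xi\max\{f(x),1/(8\kappa)\}\qquad\text{for all }x\in V,$$
except with probability $2n\exp(-\xi^2\theta_2/(24\kappa))\le\delta/(4k)$.

When both events hold, the selected node $z$ has $\hat f(z)\ge\hat f(y)\ge(1-\xi)\lambda$. If $f(z)<\lambda$, its estimation error is at most $\xi\lambda$. In either case,
$$f(z)\ge(1-2\xi)\lambda\ge\frac{1-11\xi}{k}\big(\sigma^*-\sigma(S)\big). \tag{4}$$

The total failure probability, including that of the PageRank computation, is at most $\delta$. Outside this event, either $\sigma(S)$ reaches $(1-1/e)\sigma^*$ at some point, or (4) holds in all $k$ rounds. In both cases the final set satisfies
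$$\sigma(S)\ge\big(1-e^{-(1-11\xi)}\big)\sigma^*\ge(1-1/e-11\xi)\sigma^*.$$
Its influence in the original model is at least $C\sigma(S)$. Combining this with (3) and $\xi=\varepsilon/12$ proves the ratio.

*Running time.* There are $k\theta_1=\tilde O(\kappa/\varepsilon)$ calls to Algorithm 1. By Lemmas 4 and 5, each call takes expected time $\tilde O(DLkK)$ and outputs $\tilde O(DLK)$ nodes in expectation. Each output needs $\theta_2$ membership tests, and $k\le\theta_2$. These steps therefore cost
$$\tilde O\Big(\frac\kappa\varepsilon\cdot DLK\cdot\theta_2\Big)=\tilde O(D^2\kappa^3\varepsilon^{-6}).$$
Finding the runs of the evaluation sets and testing them against $S$ costs $\tilde O(k\theta_2(D+k))$, which is within the same bound. Finally, $D=1$ under LT and $D=\tilde O(\kappa/\varepsilon)$ in general. □

**Corollary 1.** *For a normalized model and a bound $s\le n$, one index of expected size and construction time $\tilde O(m+ns^2\varepsilon^{-2})$ serves every budget and every semantics function with at most $s$ nonzero values. Each query chosen independently of the index has the guarantee of Theorem 2. The expected query time is $\tilde O(s^3\varepsilon^{-6})$ under LT and $\tilde O(s^5\varepsilon^{-8})$ in general.*

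**Proof.** Take $\kappa=k_0=s$. If $k\ge s$, return the audience. Otherwise the query satisfies (1), and a sampler for $\mu$ can be built from the list of values in time $O(s)$. □

For fixed $\varepsilon$ and $s=n^{o(1)}$, the index has almost linear size and answers queries in time $n^{o(1)}$. This is the same range of audiences for which Theorem 1 requires time $n^{1-o(1)}$ once the normalization bound rises from $1$ to $1+\beta$.

## 5. Conclusion

In every normalized triggering model, one index built without the semantics answers admissible SIM queries with ratio $1-1/e-\varepsilon$, in time polynomial in $\kappa$, $1/\varepsilon$ and $\log n$. No assumption is made on degrees, cycles or cascade depth. Under randomized SETH, the normalization constant cannot be increased.

The result has three limitations. First, the bound $\kappa$ must be chosen in advance, and the size of the index grows with it. Second, we do not claim that the exponents are optimal or practical. For fixed $\varepsilon$, the query bounds are sublinear only when $\kappa$ is below roughly $n^{1/3}$ under LT, or $n^{1/5}$ in general. Third, the network is static, and the guarantee does not cover queries chosen adaptively from earlier answers. The main remaining question is whether a nearly linear index can answer every query in time nearly linear in its audience.
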